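\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}_{m,M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\defect}{def}

\begin{document}

\title{Undecidability of Worst-Case Convergence\\ for Stochastic First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

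\begin{abstract}
This work shows that the worst-case analysis of stochastic first-order methods cannot be fully automated. We consider methods with constant rational coefficients for finite sums of smooth strongly convex functions, where a sampled component may be differentiated at several points. From any integer polynomial we construct such a method. If the polynomial has a nonnegative integer root, the method converges linearly on every instance, up to the usual variance term. Otherwise its worst-case error never falls below the initial error. Convergence is therefore undecidable, for every condition number above one and every number $n\ge2$ of components, and no computable system of linear matrix inequalities characterizes it. We also show that distinguishing linear convergence from exponential divergence is NP-hard. Finally, for the bounded-variance, finite-support oracle of [L.~Bai, Y.~Zeng, and B.~Zhou, arXiv:2511.21917], the worst-case error of a general $N$-step method is NP-hard to approximate within a factor $2^{N^{1-\theta}}$, for every $\theta\in(0,1)$.
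\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
where the components are smooth and strongly convex and are accessed through random sampling. When gradients are exact, the choice of stepsizes and other coefficients is now routinely studied by computer. The Performance Estimation Problem (PEP)~\cite{DT,THG} expresses the worst-case error after $N$ steps as a semidefinite program (SDP). Related programs search for Lyapunov functions that prove convergence~\cite{LRP,UBTG}, or for cycles that refute it~\cite{GDT}. The silver stepsize schedule~\cite{AP} grew out of this approach.

Bai, Zeng, and Zhou~\cite{BZZ} brought long steps to the stochastic setting. They wrote the PEP on the tree of all sampling outcomes, found a certificate for a block of two steps, and identified the growth of the tree as the obstacle to longer blocks. For bounded-variance oracles there has since been much progress. Multi-step schedules are given in~\cite{BZ}, and short-step schedules for convex problems are analyzed exactly in~\cite{GS}. Following the relaxations of~\cite{RCH}, Hu and Ouyang~\cite{HO} obtained an SDP of polynomial size that is exact for the stochastic gradient (SG) method. For finite sums with smooth components, the main tools are small linear matrix inequalities (LMIs) that are sufficient for convergence~\cite{HSR,TB,CKPG}. When one of them fails, one can lengthen the block or enlarge the family of Lyapunov functions. This raises the following question:
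\begin{quote}
{\sl Given the coefficients of a stochastic first-order method, can one always determine whether it converges, and can one efficiently estimate its worst-case error?}
\end{quote}

We answer both parts negatively, the second unless $\mathrm P=\mathrm{NP}$. The closest earlier results come from control theory. Boundedness of matrix products is undecidable~\cite{BT}, as is stability of saturated linear systems~\cite{BBKT}, and the joint spectral radius is hard to approximate~\cite{TsB}. In those problems the matrices or the nonlinearity are prescribed. Here only the scalar coefficients of the method are given, and the functions range over a whole class in all dimensions. It is this freedom that makes the PEP convex. We know of no earlier undecidability result in this setting.

\subsection{Contributions}

\textbf{Undecidability of convergence.} We reduce Hilbert's tenth problem to the convergence of a method with constant rational coefficients and four samples per iteration (Theorem~\ref{thm:main}). The result holds for each fixed $n\ge2$, and also for guarantees that are uniform in $n$.

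\textbf{Limits of computer-aided analysis.} Every sound test based on LMIs or sums of squares of computable size misses some linearly convergent method. Moreover, no computable function bounds the block length at which the PEP first detects that the error is halved (Corollary~\ref{cor:main}).

\textbf{Hardness of approximation.} It is NP-hard to tell linear convergence from exponential divergence (Theorem~\ref{thm:gap}). For the oracle of~\cite{BZZ}, with a fresh sample for every gradient, even exponentially loose estimates of the worst-case error are NP-hard to obtain (Theorem~\ref{thm:oracle}). Thus the tractability proved for SG in~\cite{HO} does not extend to all fixed-step methods unless $\mathrm P=\mathrm{NP}$.

The proofs compare runs that use the same samples in different orders. They rest on inequalities between different branches of the scenario tree, which are present in the PEP of~\cite{BZZ} but have zero multipliers in its certificate. Two ingredients are classical: the encoding of polynomials by weighted automata~\cite{SS}, and the interpolation theorem of~\cite{THG}.

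\subsection{Notations}
Let $\mathbb N_0=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. For a random vector, $\nL{y}=(\E\|y\|^2)^{1/2}$. For a list $L=(L_1,\dots,L_p)$ of vectors in $\R^d$, we put $\|L\|^2=\sum_j\|L_j\|^2$ and $\ip{L}{y}=(\ip{L_j}{y})_j\in\R^p$. Maps on $\R^d$ act on each member of a list, and $p\times p$ matrices form linear combinations of its members. For $b\in\R^p$, the list $(b_1y,\dots,b_py)$ is written $b\,y$. We write $Dy$ for $D(y)$ even when $D$ is nonlinear. A quadratic form in vectors $y_j$ is an expression $\sum_{i,j}C_{ij}\ip{y_i}{y_j}$ with $C$ symmetric, and it is positive semi-definite (PSD) if $C\succeq0$.

\subsection{Organization}
Section~\ref{sec:setting} describes the methods and the PEP. Section~\ref{sec:main} constructs the method and states the main theorem. Section~\ref{sec:gap} treats approximation, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

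\section{Problem Setting}\label{sec:setting}

Fix rational numbers $0<m<M$, and let $\cF$ be the class of $m$-strongly convex functions with $M$-Lipschitz gradient. Put $c=\frac{M+m}2$ and $\omega=\frac{M-m}2$. Then $f_i\in\cF$ if and only if
\begin{equation}\label{eq:phi}
f_i=\tfrac c2\|\cdot\|^2+\omega\varphi_i\quad\text{with $\nabla\varphi_i$ 1-Lipschitz.}
\end{equation}

\begin{ass}\label{ass:sum}
The objective is $f=\frac1n\sum_{i}f_i$ with every $f_i\in\cF$. Its minimizer $x_*$ satisfies $\|x_0-x_*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\sigma^2$.
\end{ass}

A \emph{stationary method} keeps an iterate $x_t$ and finitely many memory vectors, which are initially zero. In each iteration it draws a fixed number of independent uniform indices from $[n]$ and makes a fixed sequence of gradient evaluations. Each evaluation concerns one of the drawn components. It takes place at $x_t+y$, where $y$ is a linear combination of the memory vectors and the gradients already evaluated in this iteration. The displacement $x_{t+1}-x_t$ and the new memory vectors are such linear combinations as well. All coefficients are rational and independent of $t$, $n$, and $d$.

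\begin{remark}
With rational parameters, this class contains minibatch SG with constant or periodic stepsizes, the stochastic heavy-ball and Nesterov methods, and stochastic extragradient. A sample may be used at several points, as in variance-reduced methods such as~\cite{CO}.
\end{remark}

\subsection{Performance Estimation Problem Model}
For a given method, let
\[
W_N(n,R,\sigma)=\sup\ \E\|x_N-x_*\|^2,
\]
where the supremum is over all dimensions and all instances satisfying Assumption~\ref{ass:sum}. The following result makes this a finite problem.

\begin{proposition}\label{prop:interp}
(See~\cite[Theorem~4]{THG}, applied to $\varphi+\frac12\|\cdot\|^2$.) Let $(x_j,g_j,\phi_j)$ be a finite family in $\R^d\times\R^d\times\R$. There is a function $\varphi$ with $1$-Lipschitz gradient such that $\varphi(x_j)=\phi_j$ and $\nabla\varphi(x_j)=g_j$ for all $j$ if and only if, for all $i,j$,
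\begin{equation}\label{eq:interp}
\bigl|\phi_i-\phi_j-\tfrac12\ip{g_i+g_j}{x_i-x_j}\bigr|\le\tfrac14\|x_i-x_j\|^2-\tfrac14\|g_i-g_j\|^2 .
\end{equation}
\end{proposition}

List all sampling outcomes of the first $N$ iterations, and impose~\eqref{eq:interp} for each component at $x_*$ and at all points where that component is evaluated. In terms of the Gram matrix, $W_N(n,R,\sigma)$ is then the value of a finite SDP, as in~\cite{TB,BZZ}.

\section{Undecidability of Convergence}\label{sec:main}

Our method runs minibatch SG with the classical stepsize $\frac2{M+m}$ and adds a correction to the iterate. The expected energy of the memory that produces this correction cannot increase on its own. It can stay constant only if the outcomes of the sampling pass a sign test, and the test encodes a given polynomial.

\paragraph{Differences of gradients.}
Let $z$ be the current SG point. For an \emph{offset} $w\in\R^d$, define
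\begin{equation}\label{eq:T}
T_{i,w}(y)=\frac{\nabla f_i(z+32w+y)-\nabla f_i(z+32w)-cy}{\omega},\qquad
O_{i,w}(y)=\frac{T_{i,w}(y)-T_{i,w}(-y)}2 .
\end{equation}
By~\eqref{eq:phi}, both maps are $1$-Lipschitz and vanish at $0$, and $O_{i,w}$ is odd. A \emph{round} draws four indices $\xi_1,\dots,\xi_4$. Let $T_w$ and $O_w$ be the averages of $T_{\xi_j,w}$ and $O_{\xi_j,w}$ over $j\in[4]$. Given a vector $u$, define successively
\begin{equation}\label{eq:DG}
D=\tfrac12\bigl(O_{\xi_1,u}+O_{\xi_2,u}-O_{\xi_3,u}-O_{\xi_4,u}\bigr),\qquad
G=\tfrac12\bigl(O_{Du}-O_{-Du}\bigr)\circ D,\qquad \Theta=T_{2Gu}.
\end{equation}
The sign test for two vectors $\ell,\alpha$ is the quadratic form
\[
\cT(\ell,\alpha)=\|\ell\|^2+\|\alpha\|^2-\Bigl\|\frac{\ell+\Theta(\ell)}2\Bigr\|^2-\Bigl\|\frac{\alpha+\Theta(-\alpha)}2\Bigr\|^2 .
\]

\paragraph{Packing a quadratic form into one vector.}
Let $\cR$ be a rational PSD quadratic form in vectors that have already been computed. Write $\cR=\sum_{l=1}^{q^2}\|y_l\|^2$, where the $y_l$ are rational linear combinations of these vectors and $q$ is a power of two. This can be done in polynomial time: take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, expand $ab$ in binary, and pad with zeros. Let $H$ be a $\pm1$ Hadamard matrix of order $q^2$, so that $H/q$ is orthogonal. Put
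\begin{equation}\label{eq:pack}
\pack[\cR]=\frac1q\sum_{i=1}^{q^2}T_{\kappa_0Gu}\Bigl(\frac1q\sum_{l=1}^{q^2}H_{il}\,T_{\kappa_lGu}(y_l)\Bigr).
\end{equation}
Here $\kappa_0,\kappa_1,\ldots\ge3$ are distinct integers, and each use of $\pack$ in a round takes new ones.

\paragraph{Encoding a polynomial.}
Let $P$ be an integer polynomial in $k\ge1$ variables, and let $Q=P^2-1$. Let $\mathcal P$ be the space of polynomials in these variables of degree at most $2\deg P$, and let $S_j$ shift the $j$th variable by one. On $\R\times\mathcal P^k\cong\R^p$, define the integer matrices
\[
B_-(t,q_1,\dots,q_k)=(0,tQ,q_1,\dots,q_{k-1}),\qquad B_+(t,q_1,\dots,q_k)=(0,S_1q_1,\dots,S_kq_k).
\]
Let $b=(1,0,\dots,0)$, and let $a^\top$ be the functional $q_k(0)$. Applying the matrices in order gives, for every word of signs,
\begin{equation}\label{eq:word}
a^\top B_{\epsilon_j}\cdots B_{\epsilon_1}b=
\begin{cases}Q(\nu)&\text{if }\epsilon_1\cdots\epsilon_j=(-)(+)^{\nu_1}\cdots(-)(+)^{\nu_k}\text{ with }\nu\in\mathbb N_0^k,\\0&\text{otherwise.}\end{cases}
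\end{equation}
Write $B_\epsilon=B_0+\epsilon B_1$ for $\epsilon=\pm1$. For a rational $\mu\in(0,\frac12]$ with $\mu\|B_\pm\|\le\frac12$, put $\bar b=(I-\mu^2B_0)^{-1}b$.

\paragraph{The method $\mathcal M_P$.}
The memory consists of $u$, $r$, $A$, and $L=(L_1,\dots,L_p)$, and the iterate is $x=z+u$. An iteration uses one round. It computes $Dy$ and $Gy$ for each memory vector $y$. With $\bar V=\frac12\sum_y(\|Dy\|^2+\|Gy\|^2)$, it then sets
\begin{align}
A^+&=\mu(GA+DA+Du), & L^+&=\mu(B_0GL+B_1DL+B_1\bar b\,Du),\label{eq:AL}\\
\alpha&=\mu(GA+Gu), & \ell&=\mu\,a^\top(GL+\bar b\,Gu),\label{eq:test}\\
\hat u&=\pack[\tfrac12\bar V], & \hat r&=\pack\bigl[\tfrac58\bar V-\tfrac14\|Gu\|^2-\|A^+\|^2-\|L^+\|^2-\cT(\ell,\alpha)\bigr],\label{eq:hat}
\end{align}
and finally
\begin{equation}\label{eq:update}
z^+=z-\frac1{4c}\sum_{j=1}^4\nabla f_{\xi_j}(z),\qquad
u^+=\tfrac14Gu+\tfrac34\hat u+(z-z^+),\qquad r^+=\hat r+(z-z^+).
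\end{equation}
We take $\mu$ so small that $\frac18\bar V-\|A^+\|^2-\|L^+\|^2-\|\ell\|^2-\|\alpha\|^2$ is a PSD form in the vectors $Dy,Gy$. Such a $\mu$ can be computed, since the coefficients in~\eqref{eq:AL}--\eqref{eq:test} are $O(\mu)$. Because $\frac14\|Gu\|^2\le\frac12\bar V$, the second form in~\eqref{eq:hat} is then PSD too.

The method never evaluates a norm. The quadratic forms serve only to determine the coefficients in~\eqref{eq:pack}. Thus $\mathcal M_P$ is a stationary method, computable from $P$.

\begin{theorem}\label{thm:main}
The method $\mathcal M_P$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $P$ has a root in $\mathbb N_0^k$, there are $C<\infty$ and $\rho<1$ such that, for all $n,N,R,\sigma$,
\begin{equation}\label{eq:linear}
W_N(n,R,\sigma)\le C(\rho^NR^2+\sigma^2).
\end{equation}
\item If $P$ has no root in $\mathbb N_0^k$, then for every $n\ge2$, $N\ge1$, and $R>0$ there is an instance with $\sigma=0$ on which
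\[
\E\|x_t-x_*\|^2=\|x_0-x_*\|^2=R^2\quad\text{for all }t\le N.
\]
On this instance, $\min_{t\le N}\|x_t-x_*\|\ge R$ with probability at least $1-6N/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item It is undecidable whether a given stationary method has $W_N(n,1,0)\to0$, and whether it satisfies~\eqref{eq:linear} for some $C$ and $\rho<1$. The same holds with the supremum over $n$.
\item Suppose an algorithm assigns to every stationary method a first-order sentence over the reals, such as the feasibility of an LMI, whose truth implies $W_N(n,1,0)\to0$. Then this sentence is false for some method satisfying~\eqref{eq:linear}.
\item Among methods satisfying~\eqref{eq:linear}, the least $N$ with $W_N(n,1,0)\le\frac12$ is not bounded by any computable function of the coefficients.
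\end{enumerate}
\end{corollary}
\begin{proof}
No algorithm decides whether an integer polynomial has a root in $\mathbb N_0^k$~\cite{Mat}, so Theorem~\ref{thm:main} gives (i). First-order sentences over the reals are decidable~\cite{Tar}. If (ii) failed, the sentence assigned to $\mathcal M_P$ would decide whether $P$ has a root. For fixed $n$ and $N$, the statement $W_N(n,1,0)\le\frac12$ is such a sentence, by the SDP of Section~\ref{sec:setting}. Testing it for every $N$ up to a computable bound would also decide whether $P$ has a root. This proves (iii).
\end{proof}

\begin{remark}
Hilbert's tenth problem remains undecidable for polynomials with a bounded number of variables and bounded degree~\cite{Mat}. By the four-square theorem, the size of~\eqref{eq:pack} can then be bounded as well. Hence undecidability persists for methods whose memory and number of evaluations per iteration are at most an absolute constant.
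\end{remark}

\section{Hardness of Approximation}\label{sec:gap}

In Theorem~\ref{thm:main}(ii) the expected error stays constant, so that theorem concerns the boundary of the region of convergence. The problem remains hard far from the boundary.

\begin{theorem}\label{thm:gap}
There are $C<\infty$ and $\rho<1$, depending only on $m$ and $M$, such that it is NP-hard to distinguish stationary methods satisfying~\eqref{eq:linear} from stationary methods with $W_N(n,R,0)\ge4^{N-1}R^2$ for all $N\ge1$ and $n\ge2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Our last result uses the oracle of~\cite{BZZ}. It needs neither smooth components nor repeated use of a sample.

\begin{ass}\label{ass:oracle}
We have $f\in\cF$ and $\|x_0-x_*\|\le R$. A query at $x$ returns $g(x,\xi)$ with a new independent uniform index $\xi\in[n]$. At every $x$, the mean of $g(x,\xi)$ is $\nabla f(x)$ and its variance is at most $\sigma^2$.
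\end{ass}

\begin{theorem}\label{thm:oracle}
Fix $n\ge2$, rational $R,\sigma>0$, and $\theta\in(0,1)$. Given the rational coefficients of a method
\[
x_t=x_0-\sum_{s<t}h_{t,s}\,g(x_s,\xi_s),\qquad t\in[N],
\]
it is NP-hard to approximate $\sup\E\|x_N-x_*\|^2$ under Assumption~\ref{ass:oracle} within a factor $2^{N^{1-\theta}}$. The same holds with the supremum over $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

\begin{remark}
The methods in Theorem~\ref{thm:oracle} begin by drawing a minibatch at $x_0$. Since the oracle is a fixed function of the query point, these samples are exchangeable, and this is the source of the hardness. Plain SG does not retain the individual samples, so there is no conflict with~\cite{HO}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For finite sums, every finite horizon of a stochastic method is described exactly by an SDP, yet no algorithm decides whether the method converges. With a margin or a finite horizon, the analysis is still NP-hard. Complete or efficient analyses must therefore restrict the class of methods or weaken the oracle model.

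Our methods are built for the reduction. They make many evaluations per sample, and the bad instances have dimension growing with the horizon. The results do not say that any particular method in practical use is hard to analyze. It remains open whether convergence is decidable with exact gradients, or when each sample is used only once.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

We begin with two lemmas on the operations of Section~\ref{sec:main}. To \emph{swap} a round is to replace $(\xi_1,\xi_2,\xi_3,\xi_4)$ by $(\xi_3,\xi_4,\xi_1,\xi_2)$. This preserves the law of the samples.

\begin{lemma}\label{lem:round}
Fix $z,u,y,y'$, and take expectations over one round.
\begin{enumerate}[label=(\alph*)]
\item The maps $D$ and $G$ are odd, and $\E\|Gy-Gy'\|^2\le\E\|Dy-Dy'\|^2\le\|y-y'\|^2$.
\item A swap replaces $D$ by $-D$ and leaves $G$ and $\Theta$ unchanged. In particular, $\E\ip{Gy}{Dy'}=0$.
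\item For $F\in\{D,G\}$, let $\defect_F(y)=\|y\|^2-\E\|Fy\|^2\ge0$. Then
\[
\bigl|\E\ip{Fy}{Fy'}-\ip y{y'}\bigr|\le\tfrac12\bigl(\defect_F(y)+\defect_F(y')\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The four signs in $D$ sum to zero. Hence $\E\|Dy-Dy'\|^2$ is the variance of $O_{\xi,u}(y)-O_{\xi,u}(y')$, which is at most $\|y-y'\|^2$. The map $\frac12(O_{Du}-O_{-Du})$ is odd and $1$-Lipschitz, which gives (a). A swap negates both $D$ and this odd map, so it preserves $G$, and hence $\Theta$. This gives (b). For (c), expand $\E\|Fy\mp Fy'\|^2\le\|y\mp y'\|^2$.
\end{proof}

\begin{lemma}\label{lem:test}
For every sampling outcome, $\|\pack[\cR]\|^2\le\cR$ and
\begin{equation}\label{eq:Tlower}
\cT(\ell,\alpha)\ge\tfrac14\|\Theta(\ell)-\ell\|^2+\tfrac14\|\Theta(-\alpha)-\alpha\|^2 .
\end{equation}
Moreover, any random vectors $\ell,\alpha'$ with $\nL\ell,\nL{\alpha'}\le B$ satisfy
\begin{equation}\label{eq:acute}
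\E\ip\ell{\alpha'}\ge-B\bigl(\nL{\Theta(\ell)-\ell}+\nL{\Theta(-\alpha')-\alpha'}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The maps $T_w$ do not increase norms. The first claim follows from the Cauchy--Schwarz inequality and the orthogonality of $H/q$. The parallelogram law gives~\eqref{eq:Tlower}. Let $e$ be the sum in parentheses in~\eqref{eq:acute}. Since $\Theta$ is $1$-Lipschitz, $\nL{\ell-\alpha'}\le\nL{\ell+\alpha'}+e$. Therefore $-4\E\ip\ell{\alpha'}=\nL{\ell-\alpha'}^2-\nL{\ell+\alpha'}^2\le4Be$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Define the \emph{free system} as the recursion for $(u,r,A,L)$ with $z$ frozen at $x_*$ and the terms $z-z^+$ omitted. Let $V=\|u\|^2+\|r\|^2+\|A\|^2+\|L\|^2$. We first find $N$ and $\delta_0\in(0,1)$ such that, for every instance and every initial memory, the free system satisfies
\begin{equation}\label{eq:contract}
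\E V_N\le(1-\delta_0)V_0 .
\end{equation}
Zero memory stays zero. Otherwise we rescale the instance so that $V_0=1$. Constants in $O(\cdot)$ depend only on the method, and those in $O_N(\cdot)$ may also depend on $N$.

\textbf{Step 1: energy.} We have $\|u^+\|^2=\frac14\|Gu\|^2+\frac34\|\hat u\|^2-\frac3{16}\|\hat u-Gu\|^2$. Adding the bound on $\|\hat r\|^2$ from Lemma~\ref{lem:test} gives
\[
V^+\le\bar V-\tfrac34\bigl(\tfrac12\bar V-\|\hat u\|^2\bigr)-\tfrac3{16}\|\hat u-Gu\|^2-\cT(\ell,\alpha),
\]
where every subtracted term is nonnegative. Also, the conditional mean of $V-\bar V$ is $\frac12\sum_y(\defect_D(y)+\defect_G(y))\ge0$. Put $\delta=1-\E V_N\in[0,1]$ and sum over the iterations. At every time $t<N$, and for each memory vector $y$, we obtain
\begin{equation}\label{eq:small}
\begin{gathered}
\E\defect_D(y),\ \E\defect_G(y),\ \E\bigl(\tfrac12\bar V-\|\hat u\|^2\bigr),\ 1-\E\bar V=O(\delta),\\
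\nL{\hat u-Gu},\ \nL{\Theta(\ell)-\ell},\ \nL{\Theta(-\alpha)-\alpha}=O(\sqrt\delta).
\end{gathered}
\end{equation}
Comparing $u$ with $Gu$, and $Gu$ with $\hat u$, yields $\E\|u_t\|^2=\frac12+O(\sqrt\delta)$.

\textbf{Step 2: a symmetric run.} Consider a \emph{reference run} of $(u,A,L)$ with the same samples and initial values. It uses~\eqref{eq:AL}--\eqref{eq:test}, but updates $u^+=Gu$. Every vector computed in an iteration is a Lipschitz function of the memory and of $z$, uniformly over samples and instances. In the free system it vanishes at zero memory. Thus all vectors in both runs are $O_N(1)$.

In the free system, $\nL{u^+-Gu}=O(\sqrt\delta)$. By induction, corresponding vectors in the two runs differ by $O_N(\sqrt\delta)$ in $L^2$. Hence, in the reference run, the expected defects, the two test errors in~\eqref{eq:small}, and $\E\|u_t\|^2-\frac12$ are all $O_N(\sqrt\delta)$. Steps 3 and 4 concern the reference run.

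\textbf{Step 3: coupling.} Fix signs $\epsilon_0,\dots,\epsilon_{N-1}$. Primes denote the run in which round $t$ is swapped exactly when $\epsilon_t=-1$. It has the same law as the unprimed run. By Lemma~\ref{lem:round}(b) and induction, the two runs have the same $u_t$, $G_t$, and $\Theta_t$, while $D_t'=\epsilon_tD_t$. Define
\[
X_t=\E\ip{L_t}{A_t'},\qquad \zeta_t=\E\ip{L_t}{u_t},\qquad \beta_t=\E\ip{u_t}{A_t'} .
\]
Apply Lemma~\ref{lem:round}(b) and (c) to~\eqref{eq:AL}--\eqref{eq:test}, conditionally on the earlier rounds. Up to errors $O_N(\sqrt\delta)$,
\begin{align*}
\beta_{t+1}&=\mu\beta_t,\qquad\qquad \zeta_{t+1}=\mu B_0\zeta_t,\\
X_{t+1}&=\mu^2B_0X_t+\epsilon_t\mu^2B_1\bigl(X_t+\zeta_t+\beta_t\bar b+\tfrac12\bar b\bigr),\\
\E\ip{\ell_t}{\alpha_t'}&=\mu^2a^\top\bigl(X_t+\zeta_t+\beta_t\bar b+\tfrac12\bar b\bigr).
\end{align*}
In particular, $\beta_t$ and $\zeta_t$ are $O(2^{-t})+O_N(\sqrt\delta)$. Put $Y_t=2X_t+\bar b$. Since $\bar b=b+\mu^2B_0\bar b$,
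\[
Y_{t+1}=b+\mu^2B_{\epsilon_t}Y_t+O(2^{-t})+O_N(\sqrt\delta).
\]
We have $\|\mu^2B_\pm\|\le\frac14$ and $Y_0=O(1)$, so unrolling this recursion gives
\begin{equation}\label{eq:series}
\E\ip{\ell_t}{\alpha_t'}=\frac{\mu^2}2\sum_{j=0}^{t-1}\mu^{2j}a^\top B_{\epsilon_{t-1}}\cdots B_{\epsilon_{t-j}}b+O(2^{-t})+O_N(\sqrt\delta).
\end{equation}

\textbf{Step 4: using the root.} Let $P(\nu)=0$, and let $j_0$ be the length of the word for $\nu$ in~\eqref{eq:word}. Take $t=N-1>j_0$, and choose signs so that $\epsilon_0\cdots\epsilon_{t-1}$ ends with this word. Only one suffix starts with a minus sign and contains exactly $k$ minus signs. By~\eqref{eq:word}, the sum in~\eqref{eq:series} equals $-\mu^{2j_0}$. On the other hand,~\eqref{eq:acute} gives $\E\ip{\ell_t}{\alpha_t'}\ge-O_N(\sqrt\delta)$. Therefore
\[
\tfrac12\mu^{2j_0+2}\le O(2^{-N})+O_N(\sqrt\delta).
\]
Choose $N$ so that the first term on the right is at most half of the left side. Then $\delta$ is bounded below by a positive constant, which proves~\eqref{eq:contract}.

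\textbf{Step 5: the full method.} By~\eqref{eq:phi}, the SG step is a contraction with factor $\omega/c$. Hence
\begin{equation}\label{eq:sg}
\nL{z_t-x_*}\le(\omega/c)^tR+\sigma/m,\qquad \nL{z_t-z_{t+1}}\le\bigl(M\nL{z_t-x_*}+\sigma\bigr)/c .
\end{equation}
Compare the memory over iterations $t,\dots,t+N$ with the free system started from the same memory at time $t$. Lipschitz dependence,~\eqref{eq:contract}, and Minkowski's inequality give
\[
(\E V_{t+N})^{1/2}\le\sqrt{1-\delta_0}\,(\E V_t)^{1/2}+O_N\bigl((\omega/c)^tR+\sigma\bigr).
\]
Also $(\E V_t)^{1/2}=O_N(R+\sigma)$ for $t<N$. Iterating, and using $x_t=z_t+u_t$, proves~\eqref{eq:linear}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

Call a map \emph{admissible} if it is a $1$-Lipschitz gradient that vanishes at $0$. We use two kinds.
\begin{itemize}
\item \emph{Exchanges.} Let $J$ be a linear isometry from a subspace $E$ onto a subspace orthogonal to $E$. The linear map equal to $J$ on $E$, to $J^{-1}$ on $JE$, and to zero on their orthogonal complement is symmetric with norm at most one. So is its negative.
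\item \emph{Reflections.} Let $\Pi$ be the projection onto a closed convex cone. Then $2\Pi-I$ is $1$-Lipschitz and is the gradient of $\|\Pi y\|^2-\frac12\|y\|^2$. It fixes the cone and negates the polar cone. For a unit vector $e$ and the cone $\{te+y:y\perp e,\ \|y\|\le t\}$, it sends each $y\perp e$ to $\|y\|e$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Take finitely many distinct centers $p_j$ and radii $r_j\ge0$ with $\|p_i-p_j\|\ge8\max(r_i,r_j)$ for $i\ne j$. For each $j$, let $\Psi_j$ be admissible, and let $\mathcal Y_j$ be a finite set of vectors of norm at most $r_j$. Then some $\varphi$ with $1$-Lipschitz gradient satisfies $\nabla\varphi(p_j+y)=\Psi_j(y)$ for all $j$ and all $y\in\mathcal Y_j$.
\end{lemma}
\begin{proof}
Write $\Psi_j=\nabla\psi_j$ with $\psi_j(0)=0$, and use the data $(p_j+y,\Psi_j(y),\psi_j(y))$. Inequality~\eqref{eq:interp} holds for points with the same center. For different centers, let $r$ be the larger radius and let $s\ge6r$ be the distance between the points. The left side of~\eqref{eq:interp} is at most $r^2+rs$, and the right side is at least $s^2/4-r^2$. So~\eqref{eq:interp} holds, and Proposition~\ref{prop:interp} applies.
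\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We prescribe an admissible map $T_{i,w}$ at each offset that occurs, and then realize these maps by Lemma~\ref{lem:glue}. A subspace is \emph{fresh} if it is orthogonal to everything introduced before it. Finitely many are needed, and $\R^d$ is their sum.

Let $\|x_0\|=R$, and prescribe $\nabla\varphi_i(0)=\nabla\varphi_i(x_0)=0$ for all $i$. Then $x_*=0$ and $\sigma=0$. The first iteration gives $z=0$, $u=r=x_0$, $A=0$, and $L=0$. The point $z$ stays at $0$ afterwards. We count rounds from here on.

\textbf{Step 1: profiles.} Let $\mathbf e_i$ be the standard basis of $\R^n$, and let $\mathbf s_i=\sqrt{n/(n-1)}\,(\mathbf e_i-\frac1n\mathbf 1)$. These are unit vectors with sum zero. For a round, put
\[
\mathbf v=\tfrac12(\mathbf s_{\xi_1}+\mathbf s_{\xi_2}-\mathbf s_{\xi_3}-\mathbf s_{\xi_4}),\qquad\lambda=\|\mathbf v\|\le2,\qquad\E\lambda^2=1 .
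\]
Choose a representative $\mathbf v^\circ$ of each nonzero pair $\pm\mathbf v$, and write $\mathbf v=\varsigma\mathbf v^\circ$ with $\varsigma=\pm1$. If $\mathbf v=0$, the construction below makes the memory zero from then on. Otherwise, the \emph{profile} $h$ of the first $t$ rounds is their sequence of representatives. The memory will depend only on the profile and the signs $\varsigma$.

We maintain the following properties. There is a vector $u_h\ne0$ such that any two runs with profile $h$, one of them primed, satisfy
\begin{equation}\label{eq:invariant}
u=u_h,\quad V=2\|u_h\|^2,\quad \ip A{u_h}=0,\quad\ip L{u_h}=0,\quad\ip L{A'}=\|u_h\|^2(Y_t-\bar b).
\end{equation}
Here $Y_0=\bar b$ and $Y_{j+1}=b+\mu^2B_{\epsilon_j}Y_j$, with $\epsilon_j=\varsigma_j\varsigma_j'$. These properties hold for the empty profile, with $u_h=x_0$.

Since $P$ has no root, all values in~\eqref{eq:word} are nonnegative. Since $\bar b=\sum_j\mu^{2j}B_0^jb$ and $B_0=\frac12(B_++B_-)$, the number $a^\top Y_t$ is a nonnegative combination of such values. Thus
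\begin{equation}\label{eq:positive}
a^\top Y_t\ge0 .
\end{equation}

\textbf{Step 2: the maps $D$ and $G$.} Let $E_h$ be the span of all memory vectors with profile $h$, and take a fresh copy of $\R^n\otimes E_h$. At offset $u_h$, component $i$ uses the exchange $y\mapsto\mathbf s_i\otimes y$. Then $Dy=\mathbf v\otimes y$ on $E_h$.

Let $h^+$ be the profile extended by $\mathbf v^\circ$. Choose an exchange $\Psi$ from $\mathbf v^\circ\otimes E_h$ to a fresh subspace. At the offsets $\pm\mathbf v^\circ\otimes u_h$, all components use $\pm\Psi$. By~\eqref{eq:DG},
\begin{equation}\label{eq:honest}
Dy=\varsigma\lambda J_1y,\qquad Gy=\lambda J_2y\qquad(y\in E_h),
\end{equation}
where $J_1,J_2$ are linear isometries with orthogonal ranges that depend only on $h^+$. Put $u_{h^+}=\lambda J_2u_h$. Substituting~\eqref{eq:honest} into~\eqref{eq:AL} shows that $A^+$ and $L^+$ are orthogonal to $u_{h^+}$. It also gives
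\[
\ip{L^+}{A'^+}=\|u_{h^+}\|^2\mu^2\bigl(B_0(Y_t-\bar b)+\epsilon_tB_1Y_t\bigr)=\|u_{h^+}\|^2(Y_{t+1}-\bar b).
\]

\textbf{Step 3: the test and the packing.} From now on all components use the same maps. By~\eqref{eq:test},~\eqref{eq:invariant}, and~\eqref{eq:positive}, any two runs with profile $h^+$ have
\[
\ip\ell{\alpha'}=\mu^2\|u_{h^+}\|^2\,a^\top Y_t\ge0 .
\]
At offset $2u_{h^+}$, use the reflection for the cone generated by all these vectors $\ell$. Every $-\alpha$ lies in the polar cone. Hence $\Theta(\ell)=\ell$, $\Theta(-\alpha)=\alpha$, and $\cT(\ell,\alpha)=0$.

In~\eqref{eq:pack}, let each inner map be an exchange from the span of its possible arguments to its own fresh subspace. All arguments of the outer map then have norm $\sqrt\cR/q$ and are orthogonal to $e=u_{h^+}/\|u_{h^+}\|$. Let the outer map be the reflection that sends such a vector $y$ to $\|y\|e$. Then
\begin{equation}\label{eq:exactpack}
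\pack[\cR]=\sqrt\cR\,e .
\end{equation}
Now $\bar V=\lambda^2V=2\|u_{h^+}\|^2$. Therefore $u^+=\hat u=u_{h^+}$ and $\|r^+\|^2=\|u_{h^+}\|^2-\|A^+\|^2-\|L^+\|^2$. This proves~\eqref{eq:invariant} for $h^+$.

\textbf{Step 4: realization.} Every offset is $w=\kappa w_0$, where $\kappa$ is a positive integer and the base $w_0$ is some $u_h$ or some $\mathbf v\otimes u_h$. The arguments used at that offset, including $0$ and the negatives needed in~\eqref{eq:T}, have norm at most $2\|w_0\|$. We claim that two distinct offsets satisfy
\[
\|w-w'\|\ge\tfrac12\max(\|w_0\|,\|w_0'\|).
\]
This is clear when the bases are equal or orthogonal. The only other case is $w=\mathbf v\otimes u_h$ and $w'=\mathbf v'\otimes u_h$. Up to a common factor, $\mathbf v$ and $\mathbf v'$ are distinct integer vectors with zero sum and norm at most $\sqrt8$. They differ by at least $\sqrt2$, which proves the claim.

The centers $32w$ with radii $2\|w_0\|$ therefore meet the hypothesis of Lemma~\ref{lem:glue}. We may add the centers $0$ and $x_0$ with radius zero, because every offset equals $x_0$ or is orthogonal to it. Apply the lemma once for each component, and define $f_i$ by~\eqref{eq:phi}. The method then follows the trajectories constructed above.

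Finally, $\|x_t-x_*\|=\|u_t\|$ is $R$ times a product of $t-1$ independent copies of $\lambda$. Its second moment is $R^2$. The four indices of a round are distinct with probability at least $1-6/n$, and in that case $\lambda>1$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Let $\mathcal E$ be the edge set of a simple graph on $[k]$. Put $\mathcal S=\mathcal E\cup\{\emptyset\}$ and $c_S=1$ for $S\in\mathcal E$. Let $c_\emptyset$ be an integer with $|c_\emptyset|\le|\mathcal E|+1$, and define
\[
\chi(\epsilon)=\sum_{S\in\mathcal S}c_S\,\epsilon^S,\qquad \epsilon^S=\prod_{t\in S}\epsilon_t,\qquad\epsilon\in\{\pm1\}^k.
\]
Deciding whether $\min\chi\le-1$ is the NP-complete maximum cut problem~\cite{GJS}.

Define a block $\cB(u)$ as follows. Start from $v_S=u$ for all $S\in\mathcal S$. In round $t=1,\dots,k$, form~\eqref{eq:DG} with the current $v_\emptyset$ in the role of $u$. Replace $v_S$ by $Dv_S$ if $t\in S$, and by $Gv_S$ otherwise. After round $k$, and with the samples and offsets of that round, put
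\[
U=\frac1{|\mathcal S|}\sum_S\|v_S\|^2,\qquad\ell=\mu\sum_Sc_Sv_S,\qquad\alpha=\mu\sum_Sv_S,\qquad\cB(u)=\pack[U-\cT(\ell,\alpha)].
\]
Here $\mu=1/\mathrm{poly}(k)$ is chosen so that $U-\|\ell\|^2-\|\alpha\|^2$ is PSD.

\begin{lemma}\label{lem:block}
If $\min\chi\le-1$, then $\E\|\cB(u)\|^2\le(1-\delta_k)\|u\|^2$ for every instance, $z$, and $u$, where $\delta_k=1/\mathrm{poly}(k)$. If $\min\chi\ge0$, admissible maps can be prescribed so that $\E\|\cB(u)\|^2=\|u\|^2$. The offsets and arguments then satisfy the bounds in Step~4 of Appendix~\ref{app:lower}, also when blocks are composed and their outputs are multiplied by positive constants.
\end{lemma}
\begin{proof}
Suppose $\chi(\epsilon)\le-1$. Rescale so that $\|u\|=1$, and put $\delta=1-\E\|\cB(u)\|^2$. Lemma~\ref{lem:round}(a) gives $\E\|v_S\|^2\le1$. By Lemma~\ref{lem:test}, $\E\|v_S\|^2\ge1-|\mathcal S|\delta$, and both test errors are at most $2\sqrt\delta$ in $L^2$.

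Swapping round $t$ preserves $v_\emptyset$ and $\Theta$. Since later maps are odd, it negates exactly those $v_S$ with $t\in S$. Thus $\E\ip{v_S}{v_{S'}}=0$ for $S\ne S'$, and the run swapped according to $\epsilon$ has $v_S'=\epsilon^Sv_S$. By~\eqref{eq:acute} with $B=1$,
\[
-4\sqrt\delta\le\E\ip\ell{\alpha'}=\mu^2\sum_Sc_S\epsilon^S\,\E\|v_S\|^2\le\mu^2\Bigl(-1+|\mathcal S|\,\delta\sum_S|c_S|\Bigr).
\]
Hence $\delta\ge1/\mathrm{poly}(k)$.

Suppose instead that $\min\chi\ge0$. In every round use the maps of Step~2 in Appendix~\ref{app:lower}. By~\eqref{eq:honest}, within a profile the final vectors are $v_S=\varsigma^S\|v_\emptyset\|e_S$, for fixed orthonormal vectors $e_S$. Hence $\ip\ell{\alpha'}=\mu^2\|v_\emptyset\|^2\chi(\varsigma\varsigma')\ge0$. Step~3 of that appendix gives $\cT(\ell,\alpha)=0$ and~\eqref{eq:exactpack}, where we now take a fresh unit vector $e$ for each profile. Thus $\cB(u)=\|v_\emptyset\|e$, whose second moment is $\|u\|^2$. Every argument has norm at most that of its base. The output is a new base, orthogonal to all earlier ones, so the separation persists in later blocks.
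\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $q=\mathrm{poly}(k)$ with $(1-\delta_k)^q\le\frac1{16}$. Let $\cB^q$ be the composition of $q$ blocks with independent samples. Update $z$ as in~\eqref{eq:update}, and put $u^+=2\cB^q(u)+(z-z^+)$ and $x=z+u$. This stationary method can be written down in polynomial time.

If $\min\chi\le-1$, then $\nL{u_{t+1}}\le\frac12\nL{u_t}+\nL{z_t-z_{t+1}}$. With~\eqref{eq:sg}, this gives~\eqref{eq:linear} with constants depending only on $m$ and $M$. If $\min\chi\ge0$, start as in Appendix~\ref{app:lower}, so that $z_1=0$ and $u_1=x_0$. Lemmas~\ref{lem:block} and~\ref{lem:glue} then give an instance with $\sigma=0$ and $\E\|x_N-x_*\|^2=4^{N-1}R^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
We simulate $\cB^q$, which uses $4kq$ samples. First query $x_0$ repeatedly to obtain $g_j=g(x_0,\xi_j)$ for $0\le j\le4kq$. Run $\cB^q$ on the input $g_0$ with $z=0$. Replace each evaluation of the $j$th sampled gradient at a point $y$ by
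\[
\Lambda^{-1}g\bigl(x_0+\Lambda(\Gamma g_j+y),\ \xi\bigr),
\]
with a new index $\xi$. The integers $\Gamma$ and $\Lambda$ are chosen below. Let $x_N$ be $x_0$ plus $\Lambda$ times the result. This is a method of the required form, with $N\le q\cdot\mathrm{poly}(k)$.

If the later queries were exact, the result would be $\cB^q(g_0)$ for the components
\[
\tilde f_i(y)=\Lambda^{-2}f\bigl(x_0+\Lambda(\Gamma g(x_0,i)+y)\bigr)\in\cF,\qquad i\in[n].
\]
Each later query adds an error of $L^2$ norm at most $\sigma/\Lambda$. The computation has polynomially many Lipschitz operations, with coefficients of polynomial bit length. Hence
\begin{equation}\label{eq:simulation}
\nL{x_N-x_*-\Lambda\cB^q(g_0)}\le Z,
\end{equation}
for a computable $Z=2^{\mathrm{poly}(k,q)}$ that does not depend on $\Lambda$, $\Gamma$, or $n$.

If $\min\chi\le-1$, Lemma~\ref{lem:block} gives $\nL{\cB^q(g_0)}\le(1-\delta_k)^{q/2}(MR+\sigma)$ on every instance.

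If $\min\chi\ge0$, take $x_0=x_*=0$ and $g(x,i)=\nabla f(x)+\sigma\mathbf s_i$. Use the maps of Lemma~\ref{lem:block} for each of the $n$ possible inputs $\sigma\mathbf s_j$, with separate fresh subspaces. These inputs have norm $\sigma$ and mutual distance at least $\sqrt2\sigma$, so the offsets remain separated. Since $\lambda\le2$, all offsets and radii are at most $2^{\mathrm{poly}(k,q)}$. Place the map $T_{i,w}$ at the center $\Gamma\sigma\mathbf s_i+32w$, and add the center $0$ with radius zero. For a sufficiently large $\Gamma=2^{\mathrm{poly}(k,q)}$, independent of $n$, Lemma~\ref{lem:glue} realizes all these maps by a single function $\varphi$. Put
\[
f(x)=\tfrac c2\|x\|^2+\omega\Lambda^2\varphi(x/\Lambda).
\]
Then Assumption~\ref{ass:oracle} holds and $\nL{\cB^q(g_0)}=\sigma$.

Choose an integer $\Lambda\ge2Z\sigma^{-1}(1-\delta_k)^{-q/2}$ of polynomial bit length. By~\eqref{eq:simulation}, the worst-case values in the two cases are at most $\Lambda^2(1-\delta_k)^q(MR+2\sigma)^2$ and at least $\Lambda^2\sigma^2/4$, respectively. Their ratio is at least a constant times $e^{q\delta_k}$. When $q$ is a sufficiently large polynomial in $k$, depending on $\theta$, this ratio exceeds $2^{2N^{1-\theta}}$. An approximation within the factor $2^{N^{1-\theta}}$ therefore decides the maximum cut problem.
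\end{proof}

\end{document}
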